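# A Short Proof of a Corrected Inner Bound for Broadcast Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast relay channel (BRC), a source sends common and private messages to two destinations with the help of two relays. The main theorem of Behboodi and Piantanida (2010) is a five-inequality inner bound for this channel. Two noiseless examples show that it is false as stated. We give a short proof of a corrected bound for finite alphabets. The five inequalities are sufficient if one penalty term is enlarged and each private rate is at least the rate of its direct, unrelayed layer. Without direct layers they are sufficient exactly as stated. These facts follow from a one-parameter bound, which contains every rate triple allowed by the original coding constraints once a missing covering cost is restored. The proof uses three hash functions to turn the BRC into an ordinary broadcast channel. The original capacity theorem for the semi-degraded BRC with common relay is recovered in full.

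## I. Introduction

Partial decode-and-forward [3] and Marton coding [4] are the basic tools for relay and broadcast channels, and they were combined for relay broadcast networks in [5], [6]. Behboodi and Piantanida [1, Theorem II.1] proposed an inner bound of this kind for two relays and two destinations. It reappears as [2, Theorem 1]. Both derivations, the only ones known to us, use the same scheme. That scheme has seven message parts, eight codebooks, three rounds of covering and joint backward decoding, followed by Fourier–Motzkin elimination.

The bound cannot be proved as printed, since it contains rate triples that are not achievable. This paper corrects it and proves the correction by a simpler method. We draw one i.i.d. sample of all the variables, with no messages in it, and reveal enough hash values for each relay to compute its next input. Given these values, the network is a broadcast channel. Conditioning on them costs at most their entropy, so they need not be uniform or independent of anything. Hence the relay layers need no covering argument. Messages enter only at the end, through a single broadcast code, and no elimination is needed.

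Several ingredients come from earlier work. Kannan, Raja and Viswanath [7] fix the relay maps, use an outer Marton code on the induced broadcast channel, and average over the maps. Yassaee, Aref and Gohari [8] derive coding theorems by hashing nested parts of one i.i.d. sample. Their method makes the hash values nearly uniform, which we need only for the outer code. In distributed decode-forward [9], as here, the source plans the relay inputs of all blocks together.

Section II gives the counterexamples and the results. Sections III and IV contain the proofs, including those of the two standard coding lemmas that we use.

## II. Problem Definitions and Main Results

### A. Problem Definition

A BRC is a memoryless channel $P(y_1,z_1,y_2,z_2|x,x_1,x_2)$ on finite alphabets. Throughout, $b\in\{1,2\}$ and $\bar b=3-b$. The source maps three messages, of rates $R_0,R_1,R_2\ge0$, to its input sequence. Each symbol $X_b$ sent by relay $b$ is a function of its past observations $Z_b$. Destination $b$ observes $Y_b$ and decodes messages $0$ and $b$.

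A triple is *achievable* if codes of all large lengths approach it with vanishing maximal error probability. We write $R_\Sigma=R_0+R_1+R_2$ and $[x]^+=\max\{x,0\}$.

### B. Inner Bounds on the Capacity Region

Let $\mathscr P$ be the set of laws of finite random variables $(V_0,U_0,\dots,U_4,X_1,X_2,X)$ with the Markov chain $X_1-V_0-X_2$. The outputs are generated from $(X,X_1,X_2)$ by the channel. This set includes all the laws allowed in [1]. Put
$$W=(V_0,U_0),\qquad G_b=(W,X_b,U_b),\qquad S_b=(G_b,U_{b+2}).$$
Here $W$ is the common layer, $G_b$ is what relay $b$ learns, and $U_{b+2}$ is the direct layer of user $b$. Define
$$
\begin{aligned}
\alpha_b&=I(U_0,U_b;Z_b|V_0,X_b), & \beta_b&=I(U_b;Z_b|W,X_b),\\
c_b&=I(U_0,U_b;X_{\bar b}|V_0,X_b), & d_b&=I(U_b;X_{\bar b}|W,X_b),\\
\gamma_b&=I(U_{b+2};Y_b|G_b), & e_b&=I(U_{b+2};G_{\bar b}|G_b),\\
m&=I(U_1;U_2|W,X_1,X_2), & I_M&=I(U_3;U_4|G_1,G_2),
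\end{aligned}
$$
and
$$A_b=\min\{\alpha_b,I(G_b;Y_b)\}+\gamma_b-c_b,\qquad B_b=\min\{\beta_b,I(G_b;Y_b|W)\}+\gamma_b-d_b.$$
In the notation of [1], $A_b=I_b-c_b$ and $B_b=J_b-d_b$. By the chain rule, the five inequalities of [1, Theorem II.1] are
$$R_0+R_b\le A_b,\qquad R_\Sigma\le A_b+B_{\bar b}-M,\qquad R_0+R_\Sigma\le A_1+A_2-M,\tag{1}$$
with $M=m+I_M$.

They fail for two separate reasons. Both laws below have the factorization required in [1], and all unmentioned variables are constant.

**Example 1 (a missing covering cost).** Let $X$ be binary and $Y_1=Y_2=Z_1=Z_2=X$. Take $U_2=U_3=X$ uniform. Then $A_b=B_b=1$ and $m=I_M=0$, so (1) admits $(R_0,R_1,R_2)=(0,1,1)$. But both destinations see the same bit, so $R_1+R_2\le1$.

**Example 2 (constraints lost in the elimination).** Let $X=(X^a,X^c)$ be a pair of bits and let $X_1$ be a bit. Set
$$Y_1=X^c,\qquad Z_2=X^a,\qquad Y_2=X_1,\qquad Z_1\text{ constant}.$$
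Take $X^a,X^c,X_1$ independent and uniform, with $V_0=X_1$, $U_0=U_1=U_2=X^a$ and $U_3=X^c$. Then $A_1=B_1=A_2=1$ and $B_2=m=I_M=0$, so (1) admits $(0,0,1)$. But destination 2 hears only relay 1, which hears nothing. Hence $R_2=0$.

In Example 1, the codeword for $U_3$ must be made typical with $G_2$, and the cost $e_1=1$ is never charged. In Example 2, the unused direct rate $\gamma_1=1$ is credited to relay 1. Accordingly, set
$$M^*=m+I_M+e_1+e_2.$$

**Theorem 1.** *For any law in $\mathscr P$, every rate triple that satisfies (1) with $M=M^*$ and has $R_1\ge\gamma_1$ and $R_2\ge\gamma_2$ is achievable. In particular, if $U_3$ and $U_4$ are constant, the region of [1, Theorem II.1] is achievable exactly as stated.*

Neither change can simply be dropped. Example 1 has $R_b\ge\gamma_b$ for both $b$, and Example 2 has $M^*=m+I_M$.

The next bound also covers smaller private rates. For $\tau\ge0$, which plays the role of the common layer's rate, put
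$$K_b=\min\{A_b-\tau,\;B_b\},\qquad L_b=\min\{\alpha_b-c_b-\tau,\;\beta_b-d_b\},$$
$$\Lambda=\max\{0,\;-L_1,\;-L_2,\;m-L_1-L_2\}.$$

**Theorem 2.** *For any law in $\mathscr P$ and any $\tau\ge0$, a rate triple is achievable if*
$$
\begin{aligned}
R_0+R_b&\le\tau+K_b-[m+e_b-L_{\bar b}]^+,\qquad b=1,2,\\
R_\Sigma&\le\tau+K_1+K_2-M^*,\\
R_0+R_\Sigma&\le2\tau+K_1+K_2-M^*-\Lambda.
\end{aligned}\tag{2}
$$

*Comparison with the original scheme.* The scheme of [1] has codebook rates $t_j$ and nonnegative message rates with $R_b=s_{0b}+s_b+s_{b+2}$ and $s_0=R_0+s_{01}+s_{02}$. Its constraints before elimination, made non-strict and with the costs $e_b$ restored, are
$$
\begin{gathered}
t_0-s_0\ge I(U_0;X_1,X_2|V_0),\\
t_b-s_b\ge d_b,\qquad t_1+t_2-s_1-s_2\ge d_1+d_2+m,\\
t_{b+2}-s_{b+2}\ge e_b,\qquad t_3+t_4-s_3-s_4\ge e_1+e_2+I_M,\\
t_b\le\beta_b,\qquad t_0+t_b\le\alpha_b+I(U_0;X_b|V_0),\\
t_{b+2}\le\gamma_b,\qquad t_b+t_{b+2}\le I(S_b;Y_b|W),\\
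t_0+t_b+t_{b+2}\le I(S_b;Y_b)+I(U_0;X_b|V_0).
\end{gathered}\tag{3}
$$
Without the terms $e_b$, this system admits the false triple of Example 1. Theorem 2 loses nothing relative to the repaired system.

**Proposition 1.** *Every triple for which (3) has a solution satisfies (2), with the same law and $\tau=s_0$.*

### C. Capacity Region of Semi-Degraded BRCs with Common Relay

A BRC has a *common relay* if relay 2 is absent. It is *semi-degraded* if $X-(X_1,Z_1)-Y_1$ and $X-(X_1,Y_2)-Z_1$ hold for every input law. Only destination 2 has a private message here. Its rate $R_2$ is called $R_1$ in [1]. The following result is deduced there from the false bound, but it remains true.

**Theorem 3** ([1, Theorem II.4]). *The capacity region of the semi-degraded BRC with common relay is the union, over $P_{U_0X_1X}$, of the pairs $(R_0,R_2)$ with*
$$R_0\le\rho,\qquad R_0+R_2\le\rho+I(X;Y_2|X_1,U_0),$$
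*where $\rho=\min\{I(U_0,X_1;Y_1),\,I(U_0;Z_1|X_1)\}$.*

## III. Proof of Theorems 1 and 2

### A. Two Standard Lemmas

Neither lemma involves relays. The first is the Slepian–Wolf theorem [10] with an equivocation bound, proved by random binning [11]. A *hash of rate $r$* is a uniformly random map from $n$-sequences to $\lceil2^{nr}\rceil$ labels.

**Lemma 1.** *Take $n$ i.i.d. copies of $(T_1,T_2,C)$. Let $F_1,F_2$ be the values of independent hashes of $T_1^n,T_2^n$, of rates $r_1,r_2>0$. Put*
$$\Delta=\max\{H(T_1|T_2,C)-r_1,\;H(T_2|T_1,C)-r_2,\;H(T_1,T_2|C)-r_1-r_2\}.$$
*For each $\eta>0$, with probability tending to one the hash functions satisfy:*

*(a) if $\Delta<0$, then $(T_1^n,T_2^n)$ can be recovered from $(C^n,F_1,F_2)$ with error probability at most $\eta$;*

*(b) $H(T_1^n,T_2^n|C^n,F_1,F_2)\le n([\Delta]^++\eta)$.*

*Proof.* Fix a small $\delta>0$. List the pairs that are jointly typical with $C^n$ and have the observed labels. Sorting the wrong pairs by which components are wrong shows that their expected number is at most $3\cdot2^{n(\Delta+\delta)}$. So, with probability tending to one, the list contains the true pair and fewer than $2^{n(\Delta+2\delta)}$ others. By Markov's inequality, this remains true for all but a vanishing fraction of fixed hash functions. Taking $2\delta<-\Delta$ gives (a), and Fano's inequality for lists gives (b). ∎

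A constant $T_1$ gives the version for one source. The second lemma is a basic form of Marton's bound [4], proved by the method of [8].

**Lemma 2.** *For a broadcast channel, let $(S_1,S_2)-X-(Y_1,Y_2)$, and let $W$ be a function of $S_1$ and also a function of $S_2$. Put $\Gamma=H(S_1,S_2)-H(S_1|Y_1)-H(S_2|Y_2)$. A rate triple is achievable if*
$$R_0+R_b\le I(S_b;Y_b),\qquad R_\Sigma\le\Gamma,\qquad R_0+R_\Sigma\le\Gamma+H(W).\tag{4}$$

*Proof.* If some $R_0+R_b$ is zero, point-to-point coding suffices. If $R_0>H(W)$, send the excess privately to both receivers. The last inequality ensures that the new triple still satisfies the first three. After lowering the positive rates slightly, we may thus assume that those three are strict, and that $R_0=0$ or $R_0<H(W)$.

Take $\ell$ i.i.d. copies and a small $\eta>0$. Independently hash $W^\ell$ to a label $\mu_0$ of rate $R_0$, and $S_b^\ell$ to labels $\mu_b$ and $\nu_b$ of rates $R_b$ and $H(S_b|Y_b)+\eta$. By Lemma 1(a), receiver $b$ can recover $S_b^\ell$, and hence $(\mu_0,\mu_b)$, from $(Y_b^\ell,\nu_b)$.

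Let $N_0$ and $N_b$ count the values of $\mu_0$ and $(\mu_b,\nu_b)$. Condition on the sample being typical. Let $\pi_0,\pi_b,\pi$ then be the largest point masses of $W^\ell$, $S_b^\ell$ and $(S_1^\ell,S_2^\ell)$. Compute the probability that two independent samples get the same labels, according to which of $W^\ell,S_1^\ell,S_2^\ell$ they share. This bounds the expected $\chi^2$-divergence of the labels from uniform by
$$(N_0-1)\pi_0+N_0N_1\pi_1+N_0N_2\pi_2+N_0N_1N_2\pi,$$
which tends to zero by our assumptions.

Fix hashes for which decoding is reliable and the labels are nearly uniform in total variation. Now draw the labels exactly uniformly, and draw $X^\ell$ from its conditional law given them (arbitrarily where that law is undefined). The error probability changes by $o(1)$. Fixing the best $(\nu_1,\nu_2)$, and the best input for each $(\mu_0,\mu_1,\mu_2)$, gives a code with vanishing average error.

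Maximal error follows by Willems's argument [12]. Split each message set of positive rate at random into cells of size $\ell^2$, keeping any other as a single cell. A given triple of cells contains no message triple of small error with probability $2^{-\Omega(\ell^2)}$. So some splitting works for all $2^{O(\ell)}$ triples of cells, and the cells serve as the new messages. ∎

### B. Proof of Theorem 2

**Step 1: Three hashes.** Put
$$\theta_0=H(V_0)+H(U_0|V_0,X_1,X_2)-\tau,\qquad\theta_b=H(X_b|V_0)+H(U_b|W,X_1,X_2)-L_b.$$
Appending an independent uniform variable to $U_0$ changes nothing in (2), so we may assume $\theta_0\ge0$. The chain rule, together with $X_1-V_0-X_2$ for (7), gives
$$\theta_b=H(X_b|V_0)+H(U_b|W,X_b)-d_b-L_b\ \ge\ H(G_b|W)-d_b-L_b,\tag{5}$$
$$\theta_0+\theta_b=H(G_b)-c_b-\tau-L_b,\tag{6}$$
$$\theta_0+\theta_1+\theta_2=H(G_1,G_2)-(\tau+L_1+L_2-m).\tag{7}$$
Since $d_b+L_b\le\beta_b$, the equality in (5) shows that $\theta_b\ge0$.

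Draw $k+1$ blocks, each consisting of $n$ i.i.d. copies of all the variables, outputs included. Write $W[i]$ for block $i$ of $W$, and use boldface for blocks $1,\dots,k$ together. Fix $\epsilon>0$ and take independent hashes $\phi_0,\phi_1,\phi_2$ of rates $\theta_j+\epsilon$. Let $F$ consist of the labels
$$\phi_0\big(W[i],V_0[i+1]\big),\qquad\phi_b\big(G_b[i],V_0[i+1],X_b[i+1]\big)\qquad(i\le k,\ b=1,2),$$
together with blocks $1$ and $k+1$ of $(V_0,X_1,X_2)$.

The hashed sources are thus $D_0=(W,V_0')$ and $D_b=(G_b,V_0',X_b')$, where primes mark an independent copy. We apply Lemma 1 to them finitely many times. Fix hash functions for which all these applications hold, with $\eta\to0$ as $n\to\infty$.

Let $\bar H=H/(nk)$. The signs $\lesssim$ and $\gtrsim$ hide terms that vanish when $n\to\infty$, then $k\to\infty$, then $\epsilon\to0$. By (7),
$$\bar H(F)\lesssim H(G_1,G_2)-(\tau+L_1+L_2-m).\tag{8}$$

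**Step 2: Given $F$, the network is a broadcast channel.** We have $H(D_0|D_b)=0$. By (5), (6) and the definition of $L_b$,
$$
\begin{aligned}
H(D_b|D_0,V_0,X_b,Z_b)&=H(X_b|V_0)+H(U_b|W,X_b)-\beta_b\le\theta_b,\\
H(D_0,D_b|V_0,X_b,Z_b)&=H(G_b)-\alpha_b\le\theta_0+\theta_b.
\end{aligned}
$$
Lemma 1(a) therefore gives a decoder that recovers $(V_0,X_b)[i+1]$ from $(V_0,X_b,Z_b)[i]$ and $F$.

Each value $f$ of $F$ now defines a causal strategy for relay $b$. It starts from the pair $(V_0,X_b)[1]$ recorded in $f$, updates the pair with this decoder after each block, and transmits its $X_b$ component. With both strategies fixed, $nk$ uses of the BRC form one use of a broadcast channel $Q_f$.

Feed $\mathbf X$ into $Q_F$ and call the outputs $\tilde{\mathbf Y}_b$. Realize the BRC as a function of its inputs and independent noise, and use the same noise as in the i.i.d. sample. Since $F$ does not involve the outputs, the noise is independent of $(\mathbf S_1,\mathbf S_2,\mathbf X,F)$. So $(\mathbf S_1,\mathbf S_2)-\mathbf X-(\tilde{\mathbf Y}_1,\tilde{\mathbf Y}_2)$ holds given $F$.

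By induction on the blocks, $\tilde{\mathbf Y}_b=\mathbf Y_b$ unless one of the $2k$ decodings fails on the i.i.d. sample. Fano's inequality gives
$$\bar H(\mathbf Y_b|\tilde{\mathbf Y}_b)\lesssim0.\tag{9}$$

**Step 3: Entropies given $F$.** By definition,
$$K_b-\gamma_b=\min\{L_b,\;I(G_b;Y_b|W)-d_b,\;I(G_b;Y_b)-c_b-\tau\}.$$
Hence (5) and (6) give
$$\max\{0,\;H(G_b|W,Y_b)-\theta_b,\;H(G_b|Y_b)-\theta_0-\theta_b\}\le L_b+\gamma_b-K_b.$$
Also $I(G_1;G_2|W)=I(X_1;X_2|W)+d_1+d_2+m$, so (5) gives
$$H(G_b|G_{\bar b})-\theta_b\le L_b-m,\qquad H(G_1,G_2|W)-\theta_1-\theta_2\le L_1+L_2-m.$$

Expand each entropy below by the chain rule, from block $k$ down to block $1$. At each stage the primed variables of the relevant sources are already in the conditioning. Apply Lemma 1(b) to $(D_0,D_b)$, to $D_{\bar b}$ and to $(D_1,D_2)$, respectively. The side information is the primed variables together with $Y_b$, $S_b$ and $W$, respectively. Using $H(G_{\bar b}|S_b)=H(G_{\bar b}|G_b)-e_b$, we obtain
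$$\bar H(\mathbf G_b|\mathbf Y_b,F)\lesssim L_b+\gamma_b-K_b,\tag{10}$$
$$\bar H(\mathbf G_{\bar b}|\mathbf S_b,F)\lesssim[L_{\bar b}-m-e_b]^+,\tag{11}$$
$$\bar H(\mathbf G_1,\mathbf G_2|\mathbf W,F)\lesssim\max\{0,L_1-m,L_2-m,L_1+L_2-m\}=L_1+L_2-m+\Lambda.\tag{12}$$

Put $E_b=L_b+H(U_{b+2}|G_b)$. Adding $H(U_{b+2}|G_b,Y_b)$ to (10) and using (9) gives
$$\bar H(\mathbf S_b|\tilde{\mathbf Y}_b,F)\lesssim E_b-K_b.\tag{13}$$
Conditioning on $F$ lowers an entropy by at most $H(F)$. So (8), (11) and (12) give
$$
\begin{aligned}
\bar H(\mathbf S_1,\mathbf S_2|F)&\ge H(S_1,S_2)-\bar H(F)&&\gtrsim\tau+E_1+E_2-M^*,\\
\bar H(\mathbf S_b|F)&\ge H(S_b,G_{\bar b})-\bar H(F)-\bar H(\mathbf G_{\bar b}|\mathbf S_b,F)&&\gtrsim\tau+E_b-[m+e_b-L_{\bar b}]^+,\\
\bar H(\mathbf W|F)&\ge H(G_1,G_2)-\bar H(F)-\bar H(\mathbf G_1,\mathbf G_2|\mathbf W,F)&&\gtrsim\tau-\Lambda.
\end{aligned}\tag{14}
$$
Evaluate the right sides of (4) for $(\mathbf W,\mathbf S_b,\tilde{\mathbf Y}_b)$, conditionally on $F$ and per use of the BRC. When (13) and (14) are substituted, the terms $E_b$ cancel. The resulting lower bounds are exactly the right sides of (2).

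**Step 4: The code.** Choose values $f_1,\dots,f_q$ whose empirical law approximates the law of $F$. Run $Q_{f_1},\dots,Q_{f_q}$ in succession and regard them as one broadcast channel. Draw $(\mathbf S_1,\mathbf S_2,\mathbf X)$ independently in each part, from its conditional law given $F=f_j$. Entropies add over the parts, so their averages approach the conditional entropies of Step 3.

Thus, for any $\delta>0$, a triple in (2) satisfies (4) for such a channel up to an error $\delta$ per use of the BRC. Replace each $R_j$ by $[R_j-\delta]^+$. Every left side in (4) then falls by at least $\delta$ or becomes zero. A zero left side is harmless: the first two right sides are nonnegative, and in the other cases the whole triple is zero.

Lemma 2 now supplies a broadcast code. Together with the relay strategies it is a BRC code, and padding gives all large lengths. Let $\delta\to0$. ∎

### C. Proof of Theorem 1

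Take $\tau=A_1+A_2-M^*-R_\Sigma$. The last three inequalities of (1) say that $\tau\ge A_b-B_b$ and $\tau\ge R_0$. Hence $K_b=A_b-\tau$, and
$$\tau+K_b\ge R_0+R_b,\qquad\tau+K_1+K_2-M^*=R_\Sigma.$$
Since $L_b\ge K_b-\gamma_b\ge K_b-R_b$ and $M^*\ge m+e_b$, it follows that
$$\tau+K_b+L_{\bar b}-m-e_b\ge R_0+R_b,\qquad\tau+L_b\ge R_0,\qquad\tau+L_1+L_2-m\ge R_0.$$
In particular $\tau-\Lambda\ge R_0$, and all of (2) holds. If $U_3$ and $U_4$ are constant, then $\gamma_b=e_b=0$ and both changes disappear. ∎

## IV. Proof of Proposition 1 and Theorem 3

### A. Proof of Proposition 1

With $\tau=s_0$, the first line of (3) reads $t_0-I(U_0;X_b|V_0)\ge\tau+c_b-d_b$. The last three lines then give
$$L_b\ge t_b-d_b,\qquad K_b\ge t_b+t_{b+2}-d_b.$$
The second line now gives $\Lambda=0$. The second and third lines together give
$$\min\{K_b,\;K_b+L_{\bar b}-m-e_b\}\ge s_b+s_{b+2},\qquad K_1+K_2-M^*\ge s_1+s_2+s_3+s_4.$$
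These imply (2), because $R_0\le s_0$, $R_0+R_b\le s_0+s_b+s_{b+2}$ and $R_\Sigma=s_0+s_1+s_2+s_3+s_4$. ∎

### B. Proof of Theorem 3

*Achievability.* Add a second relay with constant input and $Z_2=Z_1$, which does not affect the channel. Take $V_0=X_1$, $U_4=X$, constant $U_1,U_2,U_3$, and $\tau=\rho$. Semi-degradedness gives
$$I(W;Y_2)\ge I(U_0;Y_2|X_1)\ge I(U_0;Z_1|X_1)\ge\rho.$$
Hence $L_1=L_2=K_1=M^*=\Lambda=0$ and $K_2=I(X;Y_2|X_1,U_0)$. Every pair in the stated region satisfies (2) with $R_1=0$.

*Converse.* The error probability of destination $b$ depends only on the marginal channel to $(Y_b,Z_1)$. We may therefore assume that the channel is $P(y_2|x,x_1)P(z_1|y_2,x_1)P(y_1|z_1,x_1)$.

Let $\mu_0,\mu_2$ be independent uniform messages. Put $O_i=(Y_{1i},Y_{2i},Z_{1i})$ and $T_i=(\mu_0,Y_1^{i-1},Z_1^{i-1})$. The input $X_{1i}$ is a function of $Z_1^{i-1}$, so Fano's inequality and the chain rule give
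$$
\begin{aligned}
nR_0-o(n)&\le I(\mu_0;Y_1^n)\le\textstyle\sum_iI(T_i,X_{1i};Y_{1i}),\\
nR_0-o(n)&\le I(\mu_0;Y_1^n,Z_1^n)\le\textstyle\sum_iI(T_i;Y_{1i},Z_{1i}|X_{1i})=\sum_iI(T_i;Z_{1i}|X_{1i}),\\
nR_2-o(n)&\le I(\mu_2;O^n|\mu_0)\le\textstyle\sum_iI(X_i;O_i|T_i,X_{1i})=\sum_iI(X_i;Y_{2i}|T_i,X_{1i}).
\end{aligned}
$$
Here $X_i$ is the source input at time $i$, and the equalities use the factorization of the channel.

Take $U_0=(T_J,J)$ for an independent uniform time $J$. Then $R_0\le\rho+o(1)$ and $R_2\le I(X;Y_2|X_1,U_0)+o(1)$. By Carathéodory's theorem, $|\mathscr X||\mathscr X_1|+3$ values of $U_0$ suffice to preserve the input law and the three information terms. The stated union is therefore closed, and it contains $(R_0,R_2)$. ∎

## V. Summary and Discussions

The inner bound of [1] omits a covering cost and some constraints of its own coding scheme. Theorem 2 contains all triples allowed by that scheme's repaired constraints, and Theorem 1 recovers the five-inequality form when $R_b\ge\gamma_b$. The relays are handled by Slepian–Wolf decoding and the inequality $H(\cdot|F)\ge H(\cdot)-H(F)$. Backward decoding survives only as the order of a chain rule.

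We do not claim that Theorem 2 is the largest valid correction. The semi-degraded capacity theorem of [1] stands. Corollary 1 of [1] and its results on degraded and Gaussian channels are not examined here.
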